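# Likelihood Evaluation by Monte Carlo Simulation in Almost Linear Time: Hidden Markov Models with a Bounded Transition Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the likelihood of $T$ observations from a hidden Markov model can be computed by simulation with total work $T^{1+o(1)}$, whereas a particle filter needs work of order $T^2$. The guarantee is a small relative error, with high probability, on data generated by the model. We assume that the transition density is bounded and can be crudely estimated, and that the observations depend on the state through a finite label. The state space is arbitrary, and no mixing or smoothness is assumed. The cost is optimal up to a subpolynomial factor. The result extends to Gaussian observation noise and light-tailed Euclidean states, including stable queueing models whose service times have bounded densities and all moments finite.

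## 1. Introduction

Parameter estimation, hypothesis testing, and model comparison all start from the likelihood of the data. For a stochastic model specified by its dynamics, the likelihood rarely has a closed form. When the state is hidden, it is an integral whose dimension grows with the number $T$ of observations. This paper asks how much computation that integral requires.

Peng et al. (2020) proposed fitting such models directly to output data, with densities estimated by the generalized likelihood ratio (GLR) method of Peng et al. (2018). For a hidden Markov model (HMM), they place these estimates inside a particle filter and reuse one batch of random inputs at every time step. This saves random draws, but every particle must still be moved at every step. Their open problems include likelihood ratio tests, model selection, and the efficient use of costly simulation.

There are two obstacles. The first is cost. With $J$ particles, the log-likelihood estimate has variance of order $T/J$ (Cérou et al. 2011, Bérard et al. 2014), so relative accuracy $\epsilon$ takes work of order $T^2/\epsilon^2$. Lee et al. (2019) reduce the number of draws to $O(T)$ when the hidden states are independent, but they still need order $T^2$ operations. Correlated estimates (Deligiannidis et al. 2018) and quasi-Monte Carlo (Gerber and Chopin 2015) give gains that fade as the state dimension grows. Numerical integration (Kitagawa 1987) is fast when the transition density is smooth and known to high precision. Scores can be cheaper to estimate than likelihood values (Olsson and Westerborn 2017), but they do not compare different models.

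The second obstacle is that the standard particle bounds assume a hidden chain that forgets its past. Rare regime changes, absorbing states, and periodic behavior violate this assumption.

We remove both obstacles for HMMs with a bounded, crudely estimable transition density and finitely labelled observations. A single simulation experiment, run before the data are seen, produces a table of size $T^{o(1)}$. The likelihood of model-generated data is then computed from the table in one pass. To our knowledge, no bound of the form $T^{2-c}$ on the total work was previously known for this class, even under strong mixing.

Several ingredients have precedents. We approximate a transition on a random grid, as in Rust (1997) and Broadie and Glasserman (2004). That products of quadrature errors are small underlies iterated Nyström methods (Atkinson 1973), and Heinrich and Mathé (1993) correct a coarse kernel by simulation when solving one integral equation. Simulating a difference of kernels with particles of opposite sign comes from measure-valued differentiation (Pflug 1996, Heidergott and Hordijk 2003). Our table is an observable operator model in the sense of Jaeger (2000). Han et al. (2024) dispense with mixing in the related statistical problem of predicting a finite-state HMM.

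The new step concerns the simulation error in the table. The same error is reused throughout the data, so one expects its effect to grow like $T$. We construct the table so that this error acts as a centered relative perturbation of the true chain. Its effect then grows only like $\sqrt T$, whether or not the chain mixes.

The contributions are the following:

- For a fixed model in the class above, we approximate the joint density of $T$ observations within $\epsilon$ in $L^1$ with total work $(T/\epsilon^2)\exp\{O(\sqrt{\log(T/\epsilon)})\}$.
- We prove that order $T/\epsilon^2$ simulation runs are necessary. Quadratic cost is unavoidable if the density bound grows like $T$, or if accuracy is demanded on arbitrary data.
- We apply the result to queueing models with noisy outputs, and to efficient estimation in locally asymptotically normal families with a root-$T$ pilot estimator.

Section 2 sets up the problem. Section 3 contains the algorithm, its analysis, and the lower bounds. Section 4 gives the applications, and Section 5 concludes.

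## 2. Problem Formulation

### 2.1. Hidden Markov Models

As in Peng et al. (2020), consider

$$Z_t=g(X_t;S_t,\theta),\qquad S_t=h(Y_t;S_{t-1},\theta),\qquad t=1,\dots,T,$$

where $\{X_t\}$ and $\{Y_t\}$ are independent i.i.d. sequences and $S_0=s_0$ is given. The states lie in a measurable space $E$ and have transition kernel $Q$. Only $Z=(Z_1,\dots,Z_T)$ is observed. We write $L_T(z)$ for its density and suppress $\theta$ until Section 4.2.

**Example 1.** Customers pass through $d$ single-server stations in series, in order of arrival. Let $A_t$ be the interarrival times and $C_{t,i}$ the service times at station $i$, forming mutually independent i.i.d. sequences. The times spent at the stations satisfy

$$S_{t,i}=\max\Big\{0,\ \sum_{j\le i}S_{t-1,j}-A_t-\sum_{j<i}S_{t,j}\Big\}+C_{t,i},\qquad S_0=0.$$

We observe only a rating $Z_t=\psi(S_t)+X_t$, with $X_t$ standard normal. The HMM in Example 4 of Peng et al. (2020) is the case $d=1$ with $\psi$ piecewise linear.

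**Example 2.** Suppose the state includes a regime with $k$ values. The regime may switch with probability $1/T$, cycle deterministically, or be absorbed. Such a chain need not forget its past within the horizon. Yet if the transition density is bounded given the regimes, including them multiplies the bound by at most $k$.

### 2.2. Accuracy and Cost

We seek a function $\widehat L_T$, built by simulation independently of the data, such that

$$\int|\widehat L_T(z)-L_T(z)|\,dz\le\epsilon. \tag{1}$$

If the data have any density $L^*$, then (1) gives

$$\mathrm E\,\frac{|\widehat L_T(Z)-L_T(Z)|}{L^*(Z)}\le\epsilon. \tag{2}$$

Thus the likelihood ratio of the model against the truth has mean absolute error at most $\epsilon$. For data generated by the model, $\mathrm E|\widehat L_T(Z)/L_T(Z)-1|\le\epsilon$.

Cost means total work, counting both simulation runs and arithmetic operations on real numbers.

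## 3. Theoretical Development

We use three conditions, with a common bound $B\ge2$.

**Condition A.1.** *There is a probability measure $\nu$ on $E$ such that $Q(s,ds')=q(s,s')\nu(ds')$, where $q$ is jointly measurable and $q\le B$.*

**Condition A.2.** *There is a measurable map $\phi$ from $E$ to a set $\mathcal L$ of at most $B$ labels. Given the states, the observations are independent with known densities $r(\cdot\mid\phi(S_t))$.*

**Condition A.3.** *Drawing from $\nu$ or $Q(s,\cdot)$, and evaluating $\phi$ or $r$, have unit cost. For any $s,s'$ and $\delta\in(0,1)$, a randomized procedure of cost at most $c_0(B/\delta)^{c_0}$ returns $q(s,s')$ within $\delta$ with probability at least $3/4$.*

**Remark 1.** Observations with finitely many values fit Condition A.2 after $Z_t$ is appended to the state. The procedure in Condition A.3 can average any unbiased density estimator with variance at most $B^2$, even one that takes negative values. GLR and conditional Monte Carlo (L'Ecuyer et al. 2022) are sources of such estimators. We never need the density to better than subpolynomial accuracy when $B$ is fixed.

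For $T\ge1$ and $\epsilon\in(0,1/2)$, define

$$\Gamma=\exp\sqrt{\log B\cdot\log(BT/\epsilon)}.$$

Then $\Gamma\ge B$, and $\Gamma=(T/\epsilon)^{o(1)}$ whenever $B=(T/\epsilon)^{o(1)}$.

**Theorem 1.** *Under Conditions A.1–A.3, there is a constant $c$, depending only on $c_0$, for which the following holds for every $\eta\in(0,1/2)$. At cost at most*

$$\Gamma^c\,T\epsilon^{-2}\log(1/\eta),$$

*one can construct a function $\widehat L_T$ that satisfies (1) with probability at least $1-\eta$. It is stored in at most $\Gamma^c\log(1/\eta)$ numbers and can be evaluated at any $z$ at cost at most $\Gamma^cT\log(1/\eta)$.*

The proof occupies Sections 3.1–3.3. We first assume $\epsilon\le1/200$ and obtain error $18\epsilon$ with probability $0.9$. Set

$$\gamma=\frac\epsilon T,\qquad \delta=\frac1{13B^2\Gamma},\qquad \beta=\frac{\gamma\delta^2}{B},$$

$$J=1+\Big\lceil\frac{B^2}{\delta^2}\log\frac1\beta\Big\rceil,\qquad m=2\Big\lceil\sqrt{\log(BT/\epsilon)/\log B}\,\Big\rceil.$$

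These choices give

$$\Gamma^m\ge(BT/\epsilon)^2,\qquad 2^m\le B^m\le\Gamma^4,\qquad J\le\Gamma^{O(1)}, \tag{3}$$

where the last bound uses $\log(BT/\epsilon)=(\log\Gamma)^2/\log B\le\Gamma$.

Replace $Q$ by $(1-\gamma)Q+\gamma\nu$. The two chains can be coupled to agree up to time $T$ with probability at least $1-\epsilon$, so $L_T$ changes by at most $2\epsilon$ in $L^1$. The conditions are preserved up to a constant factor in cost. From now on,

$$\gamma\le q\le B. \tag{4}$$

This lower bound is too small to produce mixing within the horizon. It serves only to absorb rare failures of the density estimates.

### 3.1. Surrogate Transitions

A *layer* consists of independent draws $x_1,\dots,x_J$ from $\nu$. Given the layer, a surrogate transition from $s$ is made as follows, with fresh randomness at each use.

1. For each $j$, independently, take the median $\hat q_j$ of $O(\log(1/\beta))$ calls to the procedure in Condition A.3. Then $|\hat q_j-q(s,x_j)|\le\delta$ with probability at least $1-\beta$.
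2. Put $\omega_j=\min\{B,(\hat q_j-\delta)^+\}$.
3. Move to $x_j$ with probability $\pi_j$, where $\pi_j=\omega_j/\sum_i\omega_i$ if $\sum_i\omega_i\ge J/2$, and $\pi_j=1/J$ otherwise.

Let $\Pi$ be the resulting Markov kernel, which is random through the layer only. Subtracting $\delta$ keeps the surrogate from making moves that the true chain almost never makes.

**Lemma 1.** *For every $s\in E$ and every bounded measurable $f$,*

$$\mathrm E\,\Pi(s,\cdot)\le3\,Q(s,\cdot), \tag{5}$$

$$\mathrm E\big[(\Pi f(s)-Qf(s))^2\big]\le(B\Gamma)^{-2}\,\nu(f^2). \tag{6}$$

**Proof.** Fix $s$ and let $\tilde q(x)=\mathrm E[\omega_1\mid x_1=x]$. An accurate estimate gives $q-2\delta\le\omega_1\le q$, and always $|\omega_1-q|\le B$. Hence

$$\tilde q\le q(s,\cdot)+B\beta,\qquad|\tilde q-q(s,\cdot)|\le2\delta+B\beta\le3\delta.$$

Let $\mathcal B$ be the event $\sum_j\omega_j<J/2$. The variables $\omega_2,\dots,\omega_J$ are i.i.d. in $[0,B]$, are independent of $x_1$, and have mean at least $1-3\delta\ge7/8$. On $\mathcal B$ their average is below $3/4$. Hoeffding's inequality gives

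$$\mathrm P(\mathcal B\mid x_1)\le e^{-(J-1)/(32B^2)}\le\beta.$$

Since $J\pi_1\le2\omega_1+\mathbf 1_{\mathcal B}$, symmetry shows that $\mathrm E\,\Pi(s,\cdot)$ has $\nu$-density at most

$$2\tilde q+\beta\le2q+2B\beta+\beta\le2q+\gamma.$$

With (4), this proves (5).

For (6), let $f_0=f-Qf(s)$. Then $\int q(s,\cdot)f_0\,d\nu=0$ and $\nu(f_0^2)\le4B^2\nu(f^2)$. The average $W=J^{-1}\sum_j\omega_jf_0(x_j)$ has squared mean at most $9\delta^2\nu(f_0^2)$ and variance at most $B^2\nu(f_0^2)/J\le\delta^2\nu(f_0^2)$. Also,

$$\Big(\sum_j\pi_jf_0(x_j)\Big)^2\le4W^2+\mathbf 1_{\mathcal B}\,\frac1J\sum_jf_0(x_j)^2.$$

The right side has expectation at most $41\delta^2\nu(f_0^2)\le(13B\delta)^2\nu(f^2)$. Finally, $\Pi f(s)-Qf(s)$ is the conditional mean of $\sum_j\pi_jf_0(x_j)$ given the layer, so Jensen's inequality proves (6). $\square$

### 3.2. Signed Block Expansion

A *labelled kernel* assigns to each starting point a finite signed measure on pairs $(w,s')$, where $w$ is a word over $\mathcal L$ and $s'$ is an end point. Products compose the moves and concatenate the words. The norm $\|\cdot\|$ is the total variation norm, maximized over starting points, and it is submultiplicative. We regard $Q$ and $\Pi$ as labelled kernels that emit the label of the new state.

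Divide time into blocks of length $b=m+2$, and put $K=Q^b$. Draw $2m$ independent layers, with points $x_{k,i,j}$ and kernels $\Pi_{k,i}$ for $k=1,2$ and $i=1,\dots,m$. Extend the index $k$ with period two, so that *consecutive blocks use independent layers*. Let $D_{k,i}=Q-\Pi_{k,i}$.

On the finite set $\mathcal A=\{1,\dots,m\}\times\{1,\dots,J\}$, define labelled kernels $F_k$ from $E$ to $\mathcal A$, and $G_k$ from $\mathcal A$ to $E$, by

$$F_k=\sum_{i=1}^mQD_{k,1}\cdots D_{k,i-1}\Pi_{k,i},\qquad G_k((i,j);\cdot)=Q^{m+1-i}(x_{k,i,j};\cdot).$$

In $F_k$, the last factor records the index $(i,j)$ in place of the point $x_{k,i,j}$. Substituting $\Pi_{k,i}=Q-D_{k,i}$ makes the sum $F_kG_k$ telescope:

$$F_kG_k=K-R_k,\qquad R_k=QD_{k,1}\cdots D_{k,m}Q. \tag{7}$$

Thus a block of the true chain factors through $\mathcal A$, up to a remainder.

**Lemma 2.** *For every $k$, $\mathrm E\|R_k\|\le\epsilon^2/T^2$.*

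**Proof.** Fix labels $l_1,\dots,l_m$ and an end point $s'$. Define

$$f_{m+1}=q(\cdot,s'),\qquad f_i=D_{k,i}\big(\mathbf 1\{\phi=l_i\}f_{i+1}\big).$$

Then $f_1(x)$ is the density at $(l_1\cdots l_m\phi(s'),s')$ of the kernel $D_{k,1}\cdots D_{k,m}Q$ started from $x$. The function $f_{i+1}$ is independent of layer $(k,i)$. Applying (6) conditionally $m$ times gives $\mathrm E|f_1(x)|\le B(B\Gamma)^{-m}$ for every $x$.

The leading factor $Q$ in $R_k$ is dominated by $B\nu$, whatever the starting point. Integrating over $x$ and $s'$ and summing over the labels gives

$$\mathrm E\|R_k\|\le B\cdot B^m\cdot B(B\Gamma)^{-m}=B^2\Gamma^{-m}.$$

The claim follows from (3). $\square$

Let $M_k=G_kF_{k+1}$. Then

$$(F_1G_1)\cdots(F_nG_n)=F_1M_1\cdots M_{n-1}G_n.$$

There are only two distinct kernels $M_k$, and each is a finite table with at most $(mJ)^2B^{2b}$ entries. We estimate these tables by simulation.

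**One replicate of row $a$ of $M_k$.** Simulate $G_k$ from $a$, followed by one step of $Q$. This gives one particle, carrying a word and the sign $+1$. For $i=1,\dots,m$, every current particle does the following.

1. It draws an index $j$ using $\Pi_{k+1,i}$.
2. It adds its sign to the table entry with end point $(i,j)$, under its word extended by $\phi(x_{k+1,i,j})$.
3. It is replaced by two particles. One keeps the sign and moves by $Q$. The other has the opposite sign and moves to $x_{k+1,i,j}$. Each appends the label of its new state.

Each stage multiplies the mean signed particle measure by $D_{k+1,i}$. Given the layers, the replicate therefore has mean $M_k(a;\cdot)$.

Let $\widehat M_k$ average $N$ independent replicates in each row, for $k=1,2$, and extend it periodically. In the same way, let $\widehat F$ estimate $F_1(s_0;\cdot)$, starting with one step of $Q$ from $s_0$ and using the layers with $k=1$. Write

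$$\Xi_0=\widehat F-F_1(s_0;\cdot),\qquad\Xi_k=\widehat M_k-M_k\quad(k\ge1).$$

The particle signs sum to one at stage $1$ and to zero at every later stage. So every replicate has total mass exactly one, and

$$\text{every row of every }\Xi_k\text{ has total mass zero.} \tag{8}$$

**The estimator.** Let $n=\lceil T/b\rceil+1\le2T$ and define

$$\widehat L_T(z)=\sum_{w,a}\big(\widehat F\widehat M_1\cdots\widehat M_{n-1}\big)(w,a)\prod_{t=1}^Tr(z_t\mid w_t). \tag{9}$$

The time positions of the word in an entry $\widehat M_k(a;w,a')$ are determined by $k$, $a$, and $a'$. Multiply each entry by the factors $r$ at its positions $t\le T$, and sum over $w$. This turns (9) into $n-1$ vector–matrix products of dimension $mJ$.

By (3), the tables have size $\Gamma^{O(1)}$, building them costs $\Gamma^{O(1)}N$, and evaluating (9) costs $\Gamma^{O(1)}T$. It remains to show that $N=\Gamma^{O(1)}T/\epsilon^2$ is enough.

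### 3.3. Error Analysis

The table errors have order $N^{-1/2}$, so adding them over the blocks would require $N$ of order $T^2$. Part (c) of the next lemma avoids this loss. Define the two-block kernel

$$V_k=F_k\,\Xi_k\,G_{k+1}\qquad(k\ge1).$$

**Lemma 3.** *There is an absolute constant $c_1$ such that, if $N\ge\Gamma^{c_1}T/\epsilon^2$, the following hold together with probability at least $0.9$.*

*(a) $\|R_k\|\le60\epsilon^2/T$ for all $k\ge1$.*

*(b) $2^{m+1}\|\Xi_k\|^2\le\epsilon^2/T$ for all $k\ge0$.*

*(c) For all $k\ge1$ and $s\in E$, the measure $V_k(s;\cdot)$ has a density $\xi_k(s;\cdot)$ with respect to $K^2(s;\cdot)$, and*

$$\int\xi_k(s;\cdot)\,dK^2(s;\cdot)=0,\qquad\int\xi_k(s;\cdot)^2\,dK^2(s;\cdot)\le\epsilon^2/T.$$

**Proof.** We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

*Step 1: errors in the entries.* Define $\bar F_k$ like $F_k$, with $Q+\Pi_{k,i}$ in place of $D_{k,i}$. Put $\bar M_k=G_k\bar F_{k+1}$ for $k\ge1$, and $\bar M_0=\bar F_1(s_0;\cdot)$. These kernels are nonnegative, their row sums are below $2^m$, and $|F_k|\le\bar F_k$.

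In one replicate, the number of contributions to an entry is below $2^m$, and its mean given the layers is the corresponding entry of $\bar M_k$. Hence $\mathrm E[\Xi_k^2\mid\text{layers}]\le2^m\bar M_k/N$ entrywise. Set

$$\kappa_k=\sum_{\text{entries}}\Xi_k^2/\bar M_k.$$

Then

$$\mathrm E\kappa_k\le2^m(mJ)^2B^{2b}/N,\qquad\|\Xi_k\|^2\le2^m\kappa_k, \tag{10}$$

where the second bound is the Cauchy–Schwarz inequality within a row.

*Step 2: comparison with the true chain.* Remove the leading step by writing $F_k=QF_k'$ and $\bar F_k=Q\bar F_k'$. Let $v$, $\bar p$, and $p$ be the respective densities of

$$F_k'\Xi_kG_{k+1},\qquad\bar F_k'\bar M_kG_{k+1},\qquad Q^{2b-1},$$

with respect to counting measure on words and $\nu$ on end points. Each row of $G_{k+1}$ ends with a step of $Q$, so it has a density $g_{k+1}\le B$. We have

$$v(x;w,s')=\sum_{a,a'}F_k'(x;w^1,a)\,\Xi_k(a;w^2,a')\,g_{k+1}(a';w^3,s'),$$

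where the splitting $w=w^1w^2w^3$ is determined by $(a,a')$. By the Cauchy–Schwarz inequality,

$$v^2\le\Big(\sum_{a,a'}\bar F_k'\,\bar M_k\,g_{k+1}\Big)\Big(\sum_{a,a'}\bar F_k'\,\frac{\Xi_k^2}{\bar M_k}\,g_{k+1}\Big)\le\bar p\cdot2^mB\kappa_k. \tag{11}$$

Now $\bar p$ is the density of $(\bar F_k'G_k)(\bar F_{k+1}G_{k+1})$. When this product is expanded, each layer occurs at most once in each term, and the layers are independent. Using (5) and $\sum_{i=1}^m3\cdot4^{i-1}\le4^m$ in each of the two factors, we get $\mathrm E\bar p\le16^mp$ almost everywhere. Therefore

$$H_k=\sum_w\iint\frac{\bar p(x;w,s')}{p(x;w,s')}\,\nu(dx)\nu(ds')\quad\text{satisfies}\quad\mathrm EH_k\le16^mB^{2b}. \tag{12}$$

The densities of $V_k(s;\cdot)$ and $K^2(s;\cdot)$ at $(lw,s')$ are the integrals of $v(x;w,s')$ and $p(x;w,s')$ against the same measure

$$\mathbf 1\{\phi(x)=l\}\,q(s,x)\,\nu(dx).$$

Apply $(\int v)^2/\int p\le\int v^2/p$, then $q\le B$, and then (11). On the event $H_k<\infty$, this shows that $V_k(s;\cdot)$ is absolutely continuous with respect to $K^2(s;\cdot)$ for every $s$, with

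$$\int\xi_k(s;\cdot)^2\,dK^2(s;\cdot)\le2^mB^2\kappa_kH_k. \tag{13}$$

The rows of $G_{k+1}$ have mass one, so (8) shows that $V_k(s;\cdot)$ has mass zero. This is the first identity in (c).

*Step 3: the good event.* Consider the three sums

$$\|R_1\|+\|R_2\|,\qquad\kappa_0+\kappa_1+\kappa_2,\qquad H_1+H_2.$$

By Markov's inequality, with probability at least $0.9$ each is at most $30$ times its mean. Lemma 2 then gives (a). By (3), (10), and (12), both $2^{m+1}\|\Xi_k\|^2$ and the right side of (13) are at most $\Gamma^{c_1}/N$ for an absolute constant $c_1$. This gives (b) and (c). $\square$

Fix the layers and tables on the event of Lemma 3. For $1\le j\le i\le n+1$, define

$$U_{j,j}=I,\qquad U_{j,j+1}=K,\qquad U_{j,i+1}=U_{j,i}K+U_{j,i-1}V_{i-1}\quad(i>j).$$

Thus $U_{j,i}$ is the sum over all tilings of blocks $j,\dots,i-1$ by single blocks $K$ and double blocks $V$.

**Lemma 4.** *For $1\le j\le i\le n+1$, $\|U_{j,i}-K^{i-j}\|\le3\epsilon$.*

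**Proof.** Run the true chain from any state, numbering its first block $j$. Let $\mathcal F_i$ be the history before block $i$. Let $\zeta_i$ be the value of $\xi_i$ at the state before block $i$, the labels of blocks $i$ and $i+1$, and the state after them. Then $\zeta_i$ is $\mathcal F_{i+2}$-measurable, and Lemma 3(c) gives

$$\mathrm E[\zeta_i\mid\mathcal F_i]=0,\qquad\mathrm E[\zeta_i^2\mid\mathcal F_i]\le\epsilon^2/T.$$

Define $u_j=u_{j+1}=1$ and $u_{i+1}=u_i+u_{i-1}\zeta_{i-1}$ for $i>j$. Then $u_i$ is $\mathcal F_i$-measurable. By induction and the Markov property, $U_{j,i}$ is the true law of the labels and end point, weighted by $u_i$. So it suffices to bound $\mathrm E|u_i-1|$.

We have

$$u_i-1=\sum_{k=j}^{i-2}u_k\zeta_k.$$

Each term has mean zero, and terms whose indices have the same parity are orthogonal. Splitting the sum by parity gives

$$\mathrm E(u_i-1)^2\le\frac{2\epsilon^2}{T}\sum_{k=j}^{i-2}\mathrm Eu_k^2.$$

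If $\mathrm Eu_k^2\le2$ for all $k<i$, the right side is at most $4n\epsilon^2/T\le8\epsilon^2$. Then $\mathrm Eu_i^2\le1+8\epsilon^2\le2$, which closes the induction. Hence $\mathrm E|u_i-1|\le3\epsilon$. $\square$

**Proof of Theorem 1.** Take $N=\lceil\Gamma^{c_1}T/\epsilon^2\rceil$ and work on the event of Lemma 3. Put

$$P_j=F_j\widehat M_j\cdots\widehat M_{n-1}G_n\quad(1\le j\le n),\qquad P_{n+1}=I,\qquad P_{n+2}=0.$$

Substitute $\widehat M_i=G_iF_{i+1}+\Xi_i$ and sort the terms by the number $k$ of leading factors $\Xi$:

$$P_j=\sum_{k=0}^{n-j}F_j\,\Xi_j\cdots\Xi_{j+k-1}\,G_{j+k}\,P_{j+k+1}.$$

By (7), this reads

$$P_j=KP_{j+1}+V_jP_{j+2}+\mathcal R_j, \tag{14}$$

where $\mathcal R_j$ consists of $-R_jP_{j+1}$ and the terms with $k\ge2$.

Let $\sigma=\max_k\|\Xi_k\|\le\epsilon$ and $\Lambda=\max_j\|P_j\|$. Since $\|F_j\|\le2^m$ and $\|G_j\|=1$, parts (a) and (b) of Lemma 3 give

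$$\|\mathcal R_j\|\le\big(\|R_j\|+2^{m+1}\sigma^2\big)\Lambda\le61\epsilon^2\Lambda/T.$$

Iterating (14) yields

$$P_j=U_{j,n+1}+\sum_{i=j}^nU_{j,i}\mathcal R_i.$$

By Lemma 4, $\|U_{j,i}\|\le2$. With $n\le2T$, it follows that $\Lambda\le2+244\epsilon^2\Lambda$, and so $\Lambda\le4$. Consequently,

$$\|P_1-K^n\|\le3\epsilon+976\epsilon^2\le8\epsilon.$$

Replacing the first factor $F_1(s_0;\cdot)$ by $\widehat F$ adds

$$\Xi_0\widehat M_1\cdots\widehat M_{n-1}G_n=\sum_{k=0}^{n-1}\Xi_0\Xi_1\cdots\Xi_k\,G_{k+1}P_{k+2},$$

whose norm is at most $2\sigma\Lambda\le8\epsilon$. Therefore $\widehat F\widehat M_1\cdots\widehat M_{n-1}G_n$ is within $16\epsilon$ of $K^n(s_0;\cdot)$.

Now keep the first $T$ labels and pass them through the observation densities $r$. This operation cannot increase the distance. It maps $K^n(s_0;\cdot)$ to $L_T$. It maps the estimated measure to (9), because $G_n$ has mass one and emits none of the first $T$ labels. Adding the error $2\epsilon$ incurred in (4), we obtain error at most $18\epsilon$ with probability at least $0.9$.

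Finally, build an odd number $k=O(\log(1/\eta))$ of independent copies and take their pointwise median. By Hoeffding's inequality, with probability at least $1-\eta$, at least $2k/3$ copies have error at most $18\epsilon$. Call these copies good.

At each $z$, at least half of all copies are as far from $L_T(z)$ as the median is, and at least $k/6$ of those are good. The error of the median is thus at most $6/k$ times the summed errors of the good copies, so its integral is at most $108\epsilon$.

Running the construction with $\epsilon/200$ in place of $\epsilon$ replaces $\Gamma$ by at most $\Gamma^3$. The cost bounds in Section 3.2 complete the proof. $\square$

### 3.4. Lower Bounds

In this subsection, a method learns about the model only through simulation runs, which it may choose adaptively.

**Theorem 2.** *The following hold for models with observations in $\{-1,1\}$ that satisfy Conditions A.1–A.3.*

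*(i) Let $k$ divide $T$, let $B=2k$, and let $\epsilon\le1/20$. Suppose a method makes at most $N$ runs and then returns a function satisfying (1) with probability at least $0.9$, for every such model. Then $N\ge BT/(1000\epsilon^2)$.*

*(ii) Let $B=2$ and $T\ge2$. Suppose a method makes at most $N$ runs and estimates $L_T(1,\dots,1)$ within a factor of two with probability at least $0.9$, for every such model. Then $N\ge T^2/3$.*

**Proof.** Let the state consist of a clock $i$ modulo $k$ and an observed sign. At phase $i$ the sign is drawn afresh with mean $\mu\tau_i$, where $\mu\le1/2$ and $\tau\in\{-1,1\}^k$ is unknown. With $\nu$ uniform, $q\le2k$. The density procedure averages $2k\mathbf 1\{S'=s'\}$ over simulated transitions $S'$. Every run is therefore a toss of one of $k$ coins. Reversing a coin's bias gives Kullback–Leibler divergence

$$\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$$

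per toss.

For (i), take $\mu=10\epsilon/\sqrt T$. Suppose two models differ at $j\ge1$ of the $T$ times. Let $W$ be the sum of the observations at those times, with signs oriented to have mean $\mu$ under the first model. With $x=j^{-1/2}$,

$$\mathrm Ee^{\mathrm ixW}=(\cos x+\mathrm i\mu\sin x)^j.$$

This number has modulus at least $1/2$. Its argument lies between $0.8\mu\sqrt j$ and $1.6\mu\sqrt j\le0.8$. Hence $\mathrm E\sin(xW)\ge0.32\mu\sqrt j$, and the sign is reversed under the second model. The two likelihoods are thus at least $0.64\mu\sqrt j$ apart in $L^1$.

It follows that two models within $2\epsilon$ of each other differ in at most $k/10$ coordinates of $\tau$. Choose any $\hat\tau$ whose likelihood is within $\epsilon$ of the method's output, and choose arbitrarily if there is none. The expected fraction of wrong coordinates is at most $1/5$.

We now use Assouad's argument (Tsybakov 2009). Consider the total variation distance between the laws of the simulation record under $\tau$ and under $\tau$ with coordinate $i$ reversed. Its average over $\tau$ and $i$ must be at least $1-2/5=0.6$. By the chain rule, the corresponding average divergence is at most $3\mu^2N/k$. The inequalities of Pinsker and Jensen give $3\mu^2N/k\ge0.72$, which implies (i).

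For (ii), take $k=1$ and $\mu=1/T$. The two possible values of $L_T(1,\dots,1)$ differ by a factor of at least $e^2>4$. The method therefore identifies $\tau$ with probability at least $0.9$, and Pinsker's inequality gives $3N/T^2\ge1.28$. $\square$

**Remark 2.** With $B=2$, part (i) shows that Theorem 1 is optimal up to its subpolynomial factor. With $B=2T$, it shows that some control of the density is needed to avoid quadratic cost. Part (ii) shows that the guarantee cannot be extended to all data sequences, even for independent coin tosses.

## 4. Applications

### 4.1. Queueing Models with Noisy Outputs

Because Theorem 1 allows $B$ to grow with $T$, it reaches unbounded states and continuous observations.

**Theorem 3.** *Let $\{S_t\}$ be a Markov chain in $\mathbb R^d$ that can be simulated at unit cost per step. Let $Z_t=\psi(S_t)+X_t$, where the $X_t$ are independent standard normal variables, independent of the chain. Assume the following.*

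*(i) The chain has a bounded Lebesgue transition density $q_0(s,s')$. It can be estimated within $\delta$, with probability at least $3/4$, at a cost polynomial in $1/\delta$, uniformly in $s$ and $s'$.*

*(ii) For every $a>0$, $\mathrm P(\max_{t\le T}|S_t|>T^a)\to0$.*

*(iii) The function $\psi$ is measurable, grows at most polynomially, and can be evaluated at unit cost.*

*Fix $\alpha>0$ and $\epsilon,\eta\in(0,1/2)$. For all large $T$, a function satisfying (1) with probability at least $1-\eta$ can be built and evaluated at cost $O(T^{1+\alpha})$.*

**Proof.** Fix a small $a>0$. Whenever the chain leaves the cube $[-T^a,T^a]^d$, replace the new state by a uniform point of the cube. By (ii), this changes the likelihood by $o(1)$ in $L^1$. With respect to the uniform law on the cube, the new transition density is

$$(2T^a)^dq_0(s,s')+e(s),$$

where $e(s)$ is the exit probability. This probability can be estimated by simulation.

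Next we introduce labels. Let $n_v$ be the centered normal density with variance $v$, and let $\Psi$ be the supremum of $|\psi|$ on the cube. Put

$$\Delta=(\log T)^{-1/2},\qquad\mathcal L=\Delta\mathbb Z\cap[-\Psi-\log T,\ \Psi+\log T].$$

Given $\psi(S_t)=x$, draw a label $l\in\mathcal L$ with probability proportional to $n_{1/2}(l-x)$. Append it to the state, and set $r(z\mid l)=n_{1/2}(z-l)$.

Poisson summation gives, uniformly in $y$ and for $v\in\{1/4,1/2\}$,

$$\Delta\sum_{l\in\Delta\mathbb Z}n_v(l-y)=1+O\big(e^{-2\pi^2v/\Delta^2}\big)=1+O(T^{-4}).$$

Together with the normal tail bound, this shows that the label probabilities are within $O(T^{-4})$ in $\ell^1$ of the weights $\Delta n_{1/2}(l-x)$, $l\in\Delta\mathbb Z$. Moreover,

$$n_{1/2}(l-x)\,n_{1/2}(z-l)=n_1(z-x)\,n_{1/4}\big(l-(x+z)/2\big).$$

Summing over $l$ shows that the new observation density is within $O(T^{-4})$ of $n_1(z-x)$ in $L^1$. Over $T$ steps, the change is $o(1)$.

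The modified model satisfies Conditions A.1–A.3 with $B=T^{O(a)}$ and with $c_0$ independent of $a$, except that drawing a label costs $O(B)$. That factor is absorbed into $\Gamma^c$. Since $\Gamma=T^{O(\sqrt a)}$, Theorem 1 with accuracy $\epsilon/2$ gives the claim once $a$ is small enough. $\square$

If $q_0(s,\cdot)$ is Hölder continuous uniformly in $s$, the estimate in (i) can be obtained by counting simulated transitions that land in a small cube around $s'$. The simulator alone then suffices.

**Example 3 (Example 1 continued).** Suppose that each service time has a bounded density $f_i$ that can be evaluated, that all its moments are finite, and that $\mathrm EC_{t,i}<\mathrm EA_t<\infty$. Conditioning on the interarrival time gives

$$q_0(s,s')=\mathrm E\prod_{i=1}^df_i\Big(s_i'-\max\Big\{0,\sum_{j\le i}s_j-A_t-\sum_{j<i}s_j'\Big\}\Big).$$

This is the mean of a bounded random variable, so (i) holds.

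For $d=1$, $S_t$ is stochastically dominated by the stationary sojourn time. The latter has a finite $k$th moment when the service time has a finite moment of order $k+1$ (Kiefer and Wolfowitz 1956). Markov's inequality and a union bound give (ii).

For general $d$, the total sojourn time of customer $t$ is

$$\max_{1\le t_0\le\dots\le t_d=t}\ \sum_{i=1}^d\Big(\sum_{u=t_{i-1}}^{t_i}C_{u,i}-\sum_{u=t_{i-1}+1}^{t_i}A_u\Big).$$

The $i$th bracket is at most the sojourn time of customer $t_i$ when station $i$ is fed directly by the arrivals. So (ii) follows from the case $d=1$.

Theorem 3 therefore applies to any fixed number of stations and any rating function satisfying (iii). Both the service densities and the rating function may be discontinuous.

### 4.2. Parameter Estimation

Let $\theta$ range over an open subset of $\mathbb R^p$, with true value $\theta_0$. The family is *locally asymptotically normal* (LAN) at $\theta_0$ if, for every bounded sequence $v_T$,

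$$\log\frac{L_T(Z;\theta_0+v_T/\sqrt T)}{L_T(Z;\theta_0)}=v_T^\top W_T-\tfrac12v_T^\top\mathcal Iv_T+o_P(1), \tag{15}$$

where $\mathcal I$ is nonsingular and $W_T\Rightarrow N(0,\mathcal I)$. Le Cam's one-step construction (Le Cam and Yang 2000) uses only a fixed number of likelihood values, and Theorem 1 supplies them.

**Theorem 4.** *Suppose that (15) holds and that a $\sqrt T$-consistent pilot estimator is given. Suppose also that, uniformly in $\theta$, $L_T(\cdot;\theta)$ is within $o(1)$ in $L^1$ of the likelihood of a given model satisfying Conditions A.1–A.3 with $B=T^{o(1)}$ and fixed $c_0$. Then, at additional cost $T^{1+o(1)}$, one can compute an estimator with*

$$\sqrt T(\hat\theta-\theta_0)=\mathcal I^{-1}W_T+o_P(1)\ \Rightarrow\ N(0,\mathcal I^{-1}).$$

**Proof.** Round the pilot to the grid $T^{-1/2}\mathbb Z^p$, obtaining $\bar\theta=\theta_0+\bar v/\sqrt T$ with $\bar v=O_P(1)$. Use Theorem 1 with $\epsilon=\eta=1/\log T$ to compute

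$$\ell(u)=\log\widehat L_T(Z;\bar\theta+u/\sqrt T),\qquad u\in\{0,\ \pm e_i,\ e_i+e_j\},$$

where the $e_i$ are the unit vectors. Define

$$\widehat W_i=\tfrac12\{\ell(e_i)-\ell(-e_i)\},\qquad\widehat{\mathcal I}_{ij}=\ell(e_i)+\ell(e_j)-\ell(e_i+e_j)-\ell(0).$$

Set $\hat\theta=\bar\theta+\widehat{\mathcal I}^{-1}\widehat W/\sqrt T$, or $\hat\theta=\bar\theta$ if this is undefined.

For the analysis, the tables at all grid points can be regarded as generated before the data. Along any bounded sequence $v_T$, the likelihood ratio in (15) is bounded away from zero in probability. By (2), replacing its numerator by $\widehat L_T$ changes it by $o_P(1)$. So (15) also holds with $\widehat L_T$ in the numerator.

With probability arbitrarily close to one, $\bar v$ lies in a bounded set containing a bounded number of grid values. A union bound then gives

$$\ell(u)-\ell(0)=u^\top(W_T-\mathcal I\bar v)-\tfrac12u^\top\mathcal Iu+o_P(1).$$

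Hence $\widehat W=W_T-\mathcal I\bar v+o_P(1)$ and $\widehat{\mathcal I}=\mathcal I+o_P(1)$, and the claim follows. $\square$

This estimator attains the Cramér–Rao variance without estimating any density derivative, so the ratio bias of simulated scores does not arise.

## 5. Conclusions

For an HMM with a bounded, crudely estimable transition density and finitely labelled observations, evaluating the likelihood of model-generated data costs only a subpolynomial factor more than simulating those data. The reason is that a short block of the chain nearly factors through a small finite set, and the errors made in simulating this factorization cancel along the true chain.

The result concerns the order of growth of the cost. We have not optimized the exponent $c$, and we do not claim that the algorithm as stated beats a particle filter at moderate $T$. The estimator may also be negative and biased, so it cannot be inserted directly into an exact pseudo-marginal sampler. Under gross misspecification, (2) remains valid but does not control the relative error.

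Three questions remain: whether the factor $\Gamma^c$ can be made polylogarithmic for fixed $B$, whether density estimates can be avoided for nonsmooth kernels, and whether a nonnegative unbiased estimator exists with the same total cost.
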